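\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Kernel Alignment over Exponentially Long Times]{The Mean-Field Limit of Kernel Alignment with Random Features: Optimal Rate over Exponentially Long Times}
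\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the particle stochastic gradient descent (SGD) method of Badiei Khuzani, Shen, Shahrampour and Xing for learning the distribution of random features. They proved that, on a fixed time interval, the empirical measure of the $N$ particles converges weakly to the solution of a McKean--Vlasov equation. We prove that the approximation holds with error $O(N^{-1/2})$ for $e^{cN}$ iterations, provided that the mean-field potential is eventually close to a Morse--Smale function. The potential may have saddle points and many local minima. No noise is injected, no penalty is added, and the flow need not reach a global optimum. For large values of the scaling parameter, the hypothesis follows from a condition on the data and the initialization alone. Without transversality we obtain a polynomial rate on the same horizon, which covers Fourier features for almost every balanced distribution on a grid. We also show that the rate is optimal, that the horizon cannot be extended beyond $e^{CN}$, and that without transversality the exponent can be arbitrarily small.
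\end{abstract}

\maketitle

\section{Introduction}

A kernel method is only as good as its kernel. In the random feature model of Rahimi and Recht \cite{RR}, the kernel is an average over a distribution of features, so that choosing a kernel amounts to choosing a probability measure. Badiei Khuzani, Shen, Shahrampour and Xing \cite{KSSX} proposed to learn this measure by moving $N$ sampled features with SGD on a kernel alignment risk. Their mean-field theorem \cite[Theorem 4.2]{KSSX} states that, on a fixed time interval $[0,T]$, the empirical measure of these particles converges weakly to the solution of a nonlinear PDE. It gives no rate.

The kernel that is used in practice is the one found at the end of training, and a fixed time interval says little about it. Gr\"onwall's inequality gives an error of order $e^{CT}/\sqrt N$, which is void once $T$ exceeds a multiple of $\log N$. The obstacle is that the potential is not convex, and two particles near a saddle point do separate exponentially fast. We show that, on average over the particles, this instability costs only a constant factor. For the step size $\eta/N$ of \cite{KSSX}, our results are the following.

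\begin{itemize}
\item If the mean-field potential is eventually close to a Morse--Smale function, the particles and the learned kernel stay within expected distance $CN^{-1/2}$ of their mean-field limits up to time $e^{cN}$. For the particle gradient flow, the bound holds for all time.
\item Under a weaker, Morse--Bott, condition the same holds with the rate $N^{-\vartheta}$ for some $\vartheta>0$. The PDE then converges exponentially fast to finitely many atoms.
\item For a large scaling parameter $\alpha$, we reduce both hypotheses to conditions on the correlation between labels and features. We verify the weaker one for Fourier features and almost every balanced distribution on a grid.
\item We show that the rate $N^{-1/2}$ and the exponential horizon are optimal, and that the rate fails without transversality.
\end{itemize}

\subsection{Related works}

Kernel alignment with random features was studied by Sinha and Duchi \cite{SD}, who reweight the features instead of moving them. A variant of the particle method for radial kernels appears in \cite{KYNX}. For two-layer networks, quantitative mean-field limits with constants exponential in $T$ are proved in \cite{MMN,MMM,DDFS}.

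Longer horizons are usually obtained from diffusion or from contraction. Chen, Ren and Wang \cite{CRW} prove uniform-in-time propagation of chaos for mean-field Langevin dynamics, and Monmarch\'e \cite{Mon} treats metastable diffusions over long times. For SGD with step size of order $1/N$, Guillin, Nectoux and Stos \cite{GNS} obtain the rate $N^{-1/2}$ uniformly in time. They assume a ridge penalty strong enough to make every update a contraction, which excludes saddle points and multiple minima.

Without noise or contraction, Chen, Rotskoff, Bruna and Vanden-Eijnden \cite{CRBV} bound the long-time fluctuations after first letting $N\to\infty$. Glasgow, Wu and Bruna \cite{GWB} go beyond logarithmic times under structural assumptions aimed at single-index models. Kawata, Nitanda and Suzuki \cite{KNS} reach horizons below $N^{1/4}$ for a perturbed flow, assuming a bound on the accumulated negative curvature. The closest result is that of Glasgow and Bruna \cite{GB}. They bound the error of the network output uniformly in time, at up to the Monte Carlo rate with logarithmic losses, when the square root of the excess loss is integrable in time. This requires the excess loss to vanish in the limit. In kernel alignment with informative labels and large $\alpha$ it cannot, because the kernel is bounded and the target has size $\alpha$. Our theorem allows convergence to a suboptimal measure, controls the particles as well as the output, and has no logarithmic loss. On the other hand, it assumes a nondegenerate landscape, which \cite{GB} does not, and we do not track the dimension.

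Several ideas in the proof are borrowed. The splitting of the linearized dynamics into a local Hessian and a positive semidefinite interaction is used in \cite{CRBV,GWB,GB}. Lipschitz shadowing for Morse--Smale systems is classical \cite{Rob,Pil}, and our proof of the version we need uses the criterion of Ma\~n\'e \cite{Man} and the band matrix argument of \cite{DMS}. Pseudo-orbits and shadowing have been applied to a single optimization trajectory in \cite{Ben,OL}. Our oscillation estimate, Lemma \ref{lem:MS}(ii), is a relative of the finite volume property of Harvey and Lawson \cite{HL}. It differs in allowing time-dependent perturbations and balls of positive radius. This estimate, and its combination with shadowing in an $\ell^1$ stability argument for the interacting system, are the new ingredients.

Section \ref{sec:model} recalls the algorithm, Section \ref{sec:main} states the results, and Section \ref{sec:concl} discusses their limits. The proofs are in the two appendices.

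\section{Kernel learning with particle SGD}\label{sec:model}

Let $P$ be the law of a labelled example $(x,y)\in\mathcal X\times\{-1,1\}$. In the generative setting of \cite{KSSX}, the two classes are the data and the output of a fixed generator. The features $\varphi(x;\xi)$ are indexed by $\xi\in\Xi$, where $\Xi$ is $\R^D$ or the torus $\T^D=\R^D/2\pi\mathbb Z^D$. We write $|\xi-\xi'|$ for the distance on $\Xi$, and $\dd(\xi,\xi')=\min\{1,|\xi-\xi'|\}$.

Let $\mathcal H=L^2(P^{\otimes2})$, with norm $\|\cdot\|$, and define $\psi:\Xi\to\mathcal H$ by $\psi(\xi)=\varphi(x;\xi)\varphi(\tilde x;\xi)$. A probability measure $\mu$ on $\Xi$ defines the kernel $K_\mu=\int\psi\,d\mu$. For $\alpha>0$, the alignment risk is $\frac1{2\alpha}\|K_\mu-\alpha y\tilde y\|^2$. Its first variation is the potential
\begin{equation}\label{eq:W}
W_\mu(\xi)=-g(\xi)^2+\frac1\alpha\langle K_\mu,\psi(\xi)\rangle,\qquad g(\xi)=\E_P[y\varphi(x;\xi)].
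\end{equation}

The particle SGD with step size $h\in(0,1]$ is
\begin{equation}\label{eq:SGD}
\xi^k_{m+1}=\xi^k_m+h\Big(y_m\tilde y_m-\frac1\alpha K_{\widehat\mu_m}(x_m,\tilde x_m)\Big)\nabla_\xi\big(\varphi(x_m;\xi^k_m)\varphi(\tilde x_m;\xi^k_m)\big),\qquad 1\le k\le N.
\end{equation}
Here $\widehat\mu_m=\frac1N\sum_k\delta_{\xi^k_m}$, and the pairs $((x_m,y_m),(\tilde x_m,\tilde y_m))$ are i.i.d.\ with law $P^{\otimes2}$. The choice in \cite{KSSX} is $h=\eta/N$.\footnote{The recursion is printed there with the opposite sign. We use the sign that decreases the risk. Our time variable is $\eta$ times theirs.} We set $\xi^k(t)=\xi^k_{\lfloor t/h\rfloor}$ and $\widehat\mu(t)=\widehat\mu_{\lfloor t/h\rfloor}$.

The mean-field limit is the Wasserstein gradient flow
\begin{equation}\label{eq:PDE}
\partial_t\mu_t=\nabla\cdot(\mu_t\nabla W_{\mu_t}).
\end{equation}
Its characteristics solve $\dot X_t=-\nabla W_{\mu_t}(X_t)$ with $X_0=\mathrm{id}$, and $\mu_t=(X_t)_\#\mu_0$. We couple each particle with $X^k(t)=X_t(\xi_0^k)$ and measure the error by
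\[
\Delta(t)=\frac1N\sum_{k=1}^N\dd\big(\xi^k(t),X^k(t)\big)+\big\|K_{\widehat\mu(t)}-K_{\mu_t}\big\|.
\]

\section{Main results: long-time mean-field analysis}\label{sec:main}

\subsection{Assumptions}
We make two standing assumptions.
\begin{itemize}
\item[\textbf{(A.1)}] The map $\varphi$ is measurable and $C^3$ in $\xi$. Its $\xi$-derivatives of orders $0$ to $3$ are bounded uniformly in $(x,\xi)$.
\item[\textbf{(A.2)}] The initial particles are i.i.d.\ and independent of the data. Their law $\mu_0$ has compact support and a bounded density.
\end{itemize}
Under (A.1) the velocity field is bounded and Lipschitz in both the position and the measure, so \eqref{eq:PDE} has a unique global solution \cite{Szn}. Moreover, with $C$ depending only on $\varphi$,
\begin{equation}\label{eq:Wlip}
\|W_\mu-W_\nu\|_{C^2}\le \frac C\alpha\|K_\mu-K_\nu\|,\qquad \|W_\mu+g^2\|_{C^2}\le\frac C\alpha .
\end{equation}
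The \emph{index} of a critical point is the number of negative eigenvalues of its Hessian.

\begin{definition}\textsc{(Regular and Transversal Landscapes)}
Let $W\in C^3_b(\Xi)$ and let $S\subset\Xi$ be compact. The pair $(W,S)$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(i)] For some $a\in\R$, the set $S$ is a relatively open subset of $\{W\le a\}$ and contains no critical point with $W=a$. In particular, $S=\Xi=\T^D$ is allowed.
\item[(ii)] The critical points in $S$ form finitely many disjoint compact connected submanifolds, and the kernel of $\nabla^2W$ is their tangent space. Those of index $0$ are single points.
\end{itemize}
The pair is \emph{transversal}, or Morse--Smale, if in addition all critical points in $S$ are nondegenerate and their stable and unstable manifolds for $-\nabla W$ intersect transversally.
\end{definition}

On the torus, a generic smooth function is transversal by the Kupka--Smale theorem \cite{BH}.

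\subsection{Consistency of particle SGD over exponentially long times}

\begin{theorem}\textsc{(Long-Time Mean-Field Limit)}\label{thm:main}
For every regular pair $(W,S)$ there is $\epsilon_0>0$, depending only on the pair, with the following property. Assume \textup{(A.1)}, \textup{(A.2)}, and that for some integer $t_0\ge0$,
\begin{equation}\label{eq:H}
\supp\mu_{t_0}\subset S\qquad\text{and}\qquad\sup_{t\ge t_0}\|W_{\mu_t}-W\|_{C^2}\le\epsilon_0 .
\end{equation}
Then there are $c,C,\vartheta>0$ such that the following hold for all $N\ge1$ and $h\in(0,1]$.
\begin{itemize}
\item[(a)] The limit $X_\infty=\lim_{t\to\infty}X_t$ exists $\mu_0$-a.e., and $\int\dd(X_t,X_\infty)\,d\mu_0\le Ce^{-ct}$. The measure $\mu_\infty=(X_\infty)_\#\mu_0$ is supported on finitely many nondegenerate local minima of $W_{\mu_\infty}$.
\item[(b)] We have
\[
\sup_{0\le t\le e^{c/h}}\E\,\Delta(t)\le C\,(N^{-1}+h)^{\vartheta}.
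\]
\item[(c)] If $(W,S)$ is transversal, then \textup{(b)} holds with $\vartheta=1/2$. Moreover, for every $T\ge0$,
\[
\E\sup_{0\le t\le T}\Delta(t)\le C\Big(N^{-1/2}+\sqrt{h\log(2+T)}\Big).
\]
\end{itemize}
For the particle gradient flow $\dot\xi^k=-\nabla W_{\widehat\mu(t)}(\xi^k)$, we have $\E\sup_{t\ge0}\Delta(t)\le CN^{-\vartheta}$, with $\vartheta=1/2$ in the transversal case.
\end{theorem}

The proof is given in Appendix \ref{app:main}. For $h=\eta/N$, part (c) gives the error $O(N^{-1/2})$ for $e^{cN}$ iterations.

Condition \eqref{eq:H} concerns only the deterministic equation \eqref{eq:PDE}, and it does not require a weak interaction. For any $\alpha>0$, it holds on the torus whenever $\mu_t$ converges to a measure whose potential is a Morse function. Indeed, by \eqref{eq:Wlip} we may take $W$ to be that potential.

\subsection{Conditions on the data}

The risk reduces to the kernel alignment, and hence to the maximum mean discrepancy, as $\alpha\to\infty$ \cite{KSSX}. In this regime no information about the solution of \eqref{eq:PDE} is needed.

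\begin{corollary}\textsc{(Large Scaling Parameter)}\label{cor:data}
Assume \textup{(A.1)} and \textup{(A.2)}. In each case below there is $\alpha_0$, independent of $\mu_0$, such that the conclusion holds for every $\alpha\ge\alpha_0$.
\begin{itemize}
\item[(i)] Let $\Xi=\T^D$, and let $g$ be a Morse function with $0$ as a regular value. Then parts \textup{(a)} and \textup{(b)} of Theorem \ref{thm:main} hold.
\item[(ii)] Let $a>0$, and let $S$ be a compact, relatively open subset of $\{|g|\ge a\}$. Suppose that the critical points of $g$ in $S$ are nondegenerate and satisfy $|g|>a$, and that their stable and unstable manifolds for $\nabla|g|$ intersect transversally. If $\supp\mu_0\subset S$, then parts \textup{(a)--(c)} hold.
\end{itemize}
\end{corollary}

\begin{corollary}\textsc{(Fourier Features and Generic Data)}\label{cor:fourier}
Let $\mathcal X=\{0,1,\dots,q\}^D$ with $q\ge2$, and let $\varphi(x;\xi)=\sqrt2\cos(\langle\xi,x\rangle+b)$ on $\T^D$, with a fixed phase $b\notin\frac\pi2\mathbb Z$. Let the labels be balanced. For Lebesgue-almost every pair of class-conditional distributions there is $\alpha_0$ such that parts \textup{(a)} and \textup{(b)} of Theorem \ref{thm:main} hold for all $\alpha\ge\alpha_0$ and all $\mu_0$ with a bounded density.
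\end{corollary}

Both corollaries are proved in Appendix \ref{app:cor}.

\subsection{Propagation of chaos}

The $X^k(t)$ are i.i.d.\ with law $\mu_t$, and the coupled pairs $(\xi^k,X^k)$ are exchangeable. Theorem \ref{thm:main} therefore gives at once a quantitative, long-time form of \cite[Theorem 4.6]{KSSX}.

\begin{corollary}\textsc{(Long-Time Chaoticity)}
In the setting of Theorem \ref{thm:main}, let $t\le e^{c/h}$ and $1\le\ell\le N$. The Wasserstein distance with cost $\sum_{k\le\ell}\dd$ between the law of $(\xi^1(t),\dots,\xi^\ell(t))$ and $\mu_t^{\otimes\ell}$ is at most $C\ell(N^{-1}+h)^\vartheta$.
\end{corollary}

\subsection{Sharpness}

\begin{proposition}\textsc{(Rate, Horizon and Transversality)}\label{prop:sharp}
\begin{itemize}
\item[(i)] Unless $\psi$ is $\mu_0$-a.e.\ constant, $\E\,\Delta(0)\ge cN^{-1/2}$ for large $N$.
\item[(ii)] There is a model satisfying Corollary \ref{cor:data}\textup{(ii)} such that, for every large $\alpha$, all $N$ and all small $h$, we have $\E\,\Delta(t)\ge1/2$ for $t\ge e^{C/h}$.
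\item[(iii)] For every $\vartheta_0\in(0,1)$ there is a model satisfying Corollary \ref{cor:data}\textup{(i)} such that, for every large $\alpha$, all $N$ and all small $h$, we have $\E\,\Delta(t)\ge ch^{\vartheta_0}$ for $t\ge C\log(1/h)$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:sharp}. By (iii), no universal exponent is possible in part (b) of the theorem.

\section{Conclusions}\label{sec:concl}

In a Morse--Smale landscape, particle SGD follows its mean-field limit at the Monte Carlo rate for exponentially many iterations, and neither the rate nor the order of the horizon can be improved. The price, compared with \cite{KSSX}, is more smoothness, a bounded initial density, and the hypothesis \eqref{eq:H}. We have verified this hypothesis from the data only for large $\alpha$. When the initial law meets the zero set of $g$, Corollary \ref{cor:data} gives only a polynomial rate. The constants depend on the dimension and on the landscape, and we have not estimated them.

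\appendix

\section{Proofs of Main Theoretical Results}

\textbf{Notation.} Let $(W,S)$ be regular. Let $f$ be the time-one map of $-\nabla W$, and let $\cC$ be the critical set of $W$ in $S$. Choose $\gamma>0$ such that all nonzero eigenvalues of $\nabla^2W$ on $\cC$ have modulus at least $\gamma$.

We use a small radius $\rho$ and a much smaller tolerance $\epsilon$. Both depend only on $(W,S)$, and $\rho$ is chosen first. A \emph{trap} is an open ball of radius $\rho$ around a critical point of index $0$, and $U$ is the union of the traps. A \emph{chain} is a finite or infinite sequence $(u_j)$ with $u_0\in S$ and $|u_{j+1}-f(u_j)|\le2\epsilon$. A sequence $(f_j)$ of $C^1$ diffeomorphisms of $\Xi$ is \emph{admissible} if $\|f_j-f\|_{C^1}\le\epsilon$ for all $j$. We then write $F_n=f_{n-1}\circ\dots\circ f_0$.

Diameters in $\Xi$ are taken in the metric $\dd$. On the torus, differences of nearby points and increments of paths are lifted to $\R^D$.

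\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We rely on three lemmas, proved in Appendix \ref{app:aux}. In the first two, the constants do not depend on the admissible sequence or on $n$.

\begin{lemma}\textsc{(Exponential Trapping)}\label{lem:trap}
Let $(W,S)$ be regular and $(f_j)$ admissible.
\begin{itemize}
\item[(i)] After its first step, a chain stays in the interior of $S$. A chain never leaves a trap, and each $f_j$ is $e^{-\gamma/2}$-Lipschitz on each trap.
\item[(ii)] $\Leb\{u\in S:F_n(u)\notin U\}\le Ce^{-cn}$.
\end{itemize}
\end{lemma}

\begin{lemma}\textsc{(Shadowing and Mean Oscillation)}\label{lem:MS}
Let $(W,S)$ be transversal and $(f_j)$ admissible. There is $\kappa>0$ for which the following hold.
\begin{itemize}
\item[(i)] If $u_0\in S$ and $|u_{j+1}-f_j(u_j)|\le e_j\le\epsilon$ for $j<n$, then some $u\in\Xi$ satisfies
\[
|u-u_0|\le C\sum_{j<n}e^{-\kappa j}e_j,\qquad |F_n(u)-u_n|\le C\sum_{j<n}e^{-\kappa(n-j)}e_j .
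\]
\item[(ii)] For all $n\ge0$ and $0<r\le1/2$,
\[
\int_{\{u:\,\bar B(u,r)\subset S\}}\diam F_n\big(\bar B(u,r)\big)\,du\le Cr .
\]
\end{itemize}
\end{lemma}

\begin{lemma}\textsc{(SGD Noise, Uniformly over Particles)}\label{lem:noise}
Let $S'\subset\Xi$ be compact. There are random variables $\zeta_n\ge0$ with $\Prob(\zeta_n>C\sqrt h(1+s))\le Ce^{-s^2}$ for all $s\ge0$ and the following property. If all $\xi^k(n)$ lie in $S'$, then
\[
\Big|\xi^k(t)-\xi^k(n)+\int_n^t\nabla W_{\widehat\mu(s)}(\xi^k(s))\,ds\Big|\le\zeta_n\qquad\text{for all $k$ and all }t\in[n,n+1].
\]
\end{lemma}

Write $W_t=W_{\mu_t}$ and $K_t=K_{\mu_t}$, and let $f_j$ be the flow map of $-\nabla W_t$ from time $j$ to time $j+1$. Choose $\epsilon_0$ so small that, under \eqref{eq:H}, the following hold for $t\ge t_0$:
\begin{itemize}
\item the sequence $(f_j)_{j\ge t_0}$ is admissible;
\item $\nabla^2W_t\succeq\gamma/2$ on $\overline U$, and $-\nabla W_t$ points into each trap on its boundary;
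\item every critical point in $\overline U$ of a function $\epsilon_0$-close to $W$ in $C^2$ lies within $\rho/2$ of the centre of its trap.
\end{itemize}
In this subsection $F_n=f_{n-1}\circ\dots\circ f_{t_0}$. The shift of indices only changes constants. After increasing $t_0$ by one, there is $r_0\in(0,1/2]$ such that $\bar B(u,r_0)\subset S$ for all $u\in\supp\mu_{t_0}$. The measure $\mu_{t_0}$ has a bounded density. We fix $\kappa\in(0,\gamma/4]$, no larger than in Lemma \ref{lem:MS} in the transversal case.

\medskip
\textbf{Step 1: Convergence of the PDE.}
Lemma \ref{lem:trap} and the invariance of the traps give $\mu_t(U^c)\le Ce^{-ct}$. Let $I(t)=\int|\nabla W_t|^2d\mu_t$. We have $\dot K_t=-\int D\psi\,\nabla W_t\,d\mu_t$ and $\partial_t\nabla W_t=\alpha^{-1}D\psi^*\dot K_t$. Differentiating along the characteristics, for $t\ge t_0$,
\[
\dot I=-2\int\langle\nabla W_t,\nabla^2W_t\nabla W_t\rangle\,d\mu_t-\frac2\alpha\|\dot K_t\|^2\le-\gamma I+C\mu_t(U^c).
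\]
Hence $I(t)\le Ce^{-ct}$. After decreasing $c$,
\begin{equation}\label{eq:tail}
\int\!\!\int_t^\infty|\dot X_s|\,ds\,d\mu_0\le Ce^{-ct},\qquad\|W_t-W_\infty\|_{C^2}\le Ce^{-ct}.
\end{equation}
Thus $X_\infty$ exists almost everywhere, lies in $\overline U$, and is a critical point of $W_\infty=W_{\mu_\infty}$. This function is strongly convex on each closed trap, so it has at most one critical point there, within $\rho/2$ of the centre. This proves (a).

Define the sampling error
\[
\chi=\sup_{t\ge0}\Big\|\frac1N\sum_k\psi(X^k(t))-K_t\Big\|.
\]
The time derivative of the expression inside the norm is an average of $N$ centred i.i.d.\ vectors with second moment at most $CI(t)$. Therefore $\E\chi\le CN^{-1/2}(1+\int_0^\infty I^{1/2})\le CN^{-1/2}$.

\medskip
\textbf{Step 2: One-step errors.}
The velocities are bounded, so some deterministic compact set $S'\supset S$ contains all particles up to time $t_0$. Take $\zeta_n$ from Lemma \ref{lem:noise}, and put
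\[
\dd^k_n=\dd(\xi^k(n),X^k(n)),\qquad e_n=C_1\big(\Delta(n)+\chi+\zeta_n\big).
\]
The kernel term in $\Delta(t)$ is at most $\chi$ plus a constant times the particle term. Suppose that all $\xi^k(n)$ lie in $S'$. Then Lemma \ref{lem:noise}, \eqref{eq:Wlip} and Gr\"onwall's inequality on $[n,n+1]$ give, for a large enough constant $C_1\ge1$,
\begin{equation}\label{eq:onestep}
\sup_{n\le t\le n+1}\Delta(t)\le e_n,\qquad\big|\xi^k(n+1)-f_n(\xi^k(n))\big|\le e_n\quad\text{for all }k.
\end{equation}

We introduce a small threshold $\theta>0$ and an integer burn-in time $n_1\ge t_0$. \emph{Until they are fixed in Step 5, no constant depends on $\theta$ or $n_1$.}

Let $n\ge t_0$, and suppose that $e_j\le\theta$ for all $j<n$. Then
\begin{equation}\label{eq:t0}
|\xi^k(t_0)-X^k(t_0)|\le C\sum_{j<t_0}e_j\le r_0 .
\end{equation}
By induction, $(\xi^k(j))_{t_0\le j\le n}$ is a chain. It stays in $S$, so \eqref{eq:onestep} is valid at all times up to $n$. In particular $e_{j+1}\le C_1(e_j+\chi+\zeta_{j+1})$ for $j\le n$. Also $\Delta(0)\le\chi$. Set
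\[
\cE=(2C_1)^{n_1+1}\Big(\chi+\sum_{j\le n_1}\zeta_j\Big),\qquad a^k=\sup_{t\ge n_1}\dd\big(X^k(t),X^k(\infty)\big),\qquad\bar a=\frac1N\sum_ka^k .
\]
If $\cE\le\theta$, induction gives $e_j\le\cE$ for all $j\le n_1$. By \eqref{eq:tail}, $\E\bar a\le Ce^{-cn_1}$.

\medskip
\textbf{Step 3: The effect of the saddle points.}
Suppose that $\cE\le\theta$, that $n\ge n_1$, and that $e_j\le\theta$ for $j<n$. Let $q_n=\sum_{j<n}e^{-\kappa(n-j)}e_j$. We claim that there are $\omega^k_n\ge0$ such that
\begin{equation}\label{eq:split}
\dd^k_n\le\omega_n^k+Cq_n,\qquad\bar\omega_n:=\frac1N\sum_k\omega^k_n\le C\Big(\beta+\sum_{n_1\le j<n}e^{-\kappa j}e_j\Big).
\end{equation}
In the regular case, $\beta=\cE+\bar a$. In the transversal case, $\beta=\cE+N^{-1/2}$, and the claim holds on an event $G_0$ with $\Prob(G_0^c)\le CN^{-1/2}$. In the regular case we let $G_0$ be the sure event.

\emph{Regular case.} Take $\omega^k_n=\frac2\rho(\dd^k_{n_1}+a^k)$, whose average is at most $C(\cE+\bar a)$. If $\omega^k_n\ge1$, the first inequality is trivial. Otherwise $\xi^k(n_1)$ and $X^k(n_1)$ lie in the same trap. They stay there, and $\dd^k_{j+1}\le e^{-\gamma/2}\dd^k_j+e_j$ for $n_1\le j<n$. This gives \eqref{eq:split}.

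\emph{Transversal case.} Let $O^k_n(r)=\diam F_n(\bar B(X^k(t_0),r))$, and let $G_0$ be the event that
\begin{equation}\label{eq:G0}
\frac1N\sum_kO^k_n(r)\le C\big(r+N^{-1/2}\big)\qquad\text{for all $n\ge t_0$ and }0\le r\le r_0 .
\end{equation}
For fixed $n$ and $r$, the $O^k_n(r)$ are i.i.d.\ in $[0,1]$. By Lemma \ref{lem:MS}(ii), their mean is at most $Cr$. By Chernoff's bound, their average exceeds $2Cr$ with probability at most $e^{-cNr}$. Take a union bound over $n\le n_2:=t_0+N$ and over the radii $r=2^{-i}r_0\ge r_0N^{-1/2}/2$. Since $O^k_n$ is increasing in $r$, we obtain \eqref{eq:G0} for all $n\le n_2$, outside an event of probability $Ce^{-c\sqrt N}$. For $n>n_2$, contraction in the traps gives, as in the regular case,
\[
O^k_n(r)\le\frac2\rho\Big(O^k_{n_2}(r)+\dd\big(X^k(n_2),X^k(\infty)\big)\Big).
\]
By \eqref{eq:tail} and Markov's inequality, the average of the last distance is at most $N^{-1/2}$ outside an event of probability $C\sqrt Ne^{-cN}$. Hence $\Prob(G_0^c)\le CN^{-1/2}$.

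Now apply Lemma \ref{lem:MS}(i) to the chain $(\xi^k(j))_{t_0\le j\le n}$. Together with \eqref{eq:t0}, it gives a point $u^k$ with
\[
|u^k-X^k(t_0)|\le r_n:=C\sum_{j<n}e^{-\kappa j}e_j,\qquad|F_n(u^k)-\xi^k(n)|\le Cq_n .
\]
Here $r_n\le C\theta\le r_0$, and the terms with $j<n_1$ contribute at most $C\cE$ to $r_n$. Since $X^k(n)=F_n(X^k(t_0))$, the choice $\omega^k_n=O^k_n(r_n)$ satisfies \eqref{eq:split} on $G_0$. Note that $r_n$ is random, which is why \eqref{eq:G0} is required for all $r$.

\medskip
\textbf{Step 4: Linearization in $\ell^1$.}
On $(\R^D)^N$ we use the norms $\|v\|_p=(\frac1N\sum_k|v^k|^p)^{1/p}$. Define
\[
(Av)^k=\nabla^2W_\infty(X^k(\infty))v^k,\qquad Jv=\frac1N\sum_kD\psi(X^k(\infty))v^k,\qquad H=A+\alpha^{-1}J^*J .
\]
Since $H\succeq A\succeq\gamma/2$, we have $\|e^{-tH}\|_{2\to2}\le e^{-\gamma t/2}$. Since $A$ is block diagonal, $\|e^{-tA}\|_{1\to1}\le e^{-\gamma t/2}$. Also $\|J^*Jv\|_2\le C\|v\|_1$ and $\|v\|_1\le\|v\|_2$. Duhamel's formula
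\[
e^{-tH}=e^{-tA}-\alpha^{-1}\int_0^te^{-(t-s)H}J^*Je^{-sA}\,ds
\]
therefore yields
\begin{equation}\label{eq:semigroup}
\|e^{-tH}\|_{1\to1}\le(1+Ct)e^{-\gamma t/2}\le Ce^{-\kappa t}.
\end{equation}
No smallness of the interaction is used here.

Keep the assumptions of Step 3, work on $G_0$, and suppose also that $e_n$, $\bar a$ and $e^{-cn_1}$ are at most $\theta$. Let $\delta^k_n$ be a shortest vector from $X^k(n)$ to $\xi^k(n)$. Both points lie in $S$, so $|\delta^k_n|\le C\dd^k_n$. Extend it to $\delta^k(t)$, $t\in[n,n+1]$, by adding the increments of $\xi^k$ and subtracting those of $X^k$. Gr\"onwall's inequality and \eqref{eq:split} give
\begin{equation}\label{eq:deltabd}
|\delta^k(t)|\le C\min\{1,\ \omega^k_n+q_n+e_n\},\qquad\|\delta(t)\|_1\le Ce_n .
\end{equation}

The difference of the two gradients at time $t$ is
\[
\nabla W_{\widehat\mu}(\xi^k)-\nabla W_t(X^k)=\nabla W_t(\xi^k)-\nabla W_t(X^k)+\alpha^{-1}D\psi(\xi^k)^*(K_{\widehat\mu}-K_t).
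\]
By Taylor's formula and \eqref{eq:tail},
\begin{align*}
\nabla W_t(\xi^k)-\nabla W_t(X^k)&=(A\delta)^k+O\big((a^k+|\delta^k|+e^{-cn})|\delta^k|\big),\\
K_{\widehat\mu}-K_t&=J\delta+O\Big(\chi+\frac1N\sum_l(a^l+|\delta^l|)|\delta^l|\Big),\\
D\psi(\xi^k)&=D\psi(X^k(\infty))+O(a^k+|\delta^k|).
\end{align*}
Since $\|K_{\widehat\mu}-K_t\|\le e_n$, the difference of the gradients equals $(H\delta)^k+\mathrm{Rem}^k$, where
\[
\|\mathrm{Rem}\|_1\le C\Big(\chi+\theta e_n+\frac1N\sum_k(a^k+|\delta^k|)|\delta^k|\Big).
\]
By \eqref{eq:deltabd}, the last average is at most $C\bar\omega_n+C(\bar a+e_n)(q_n+e_n)$. Moreover $q_n+e_n=e^\kappa q_{n+1}$.

By Lemma \ref{lem:noise}, $\delta(t)$ solves $\delta(t)=\delta_n-\int_n^tH\delta\,ds$ up to an $\ell^1$ error of at most $\zeta_n+\sup_t\|\mathrm{Rem}\|_1$. As $\|H\|_{1\to1}\le C$, we conclude that
\begin{equation}\label{eq:recursion}
\|\delta_{n+1}-e^{-H}\delta_n\|_1\le C\big(\chi+\zeta_n+\bar\omega_n+\theta q_{n+1}\big).
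\end{equation}
On the torus, $\delta^k(n+1)$ may differ from the shortest vector $\delta^k_{n+1}$. This requires $|\delta^k(n+1)|\ge\pi$. The difference is then at most $|\delta^k(n+1)|^2$, and its average has already been bounded.

\medskip
\textbf{Step 5: Closing the estimate.}
Iterate \eqref{eq:recursion} from time $n_1$, using \eqref{eq:semigroup} and $\|\delta_{n_1}\|_1\le C\cE$. Then insert \eqref{eq:split} and $\Delta(n)\le C\|\delta_n\|_1+\chi$. We obtain the following statement. On $G_0\cap\{\cE\le\theta,\ \bar a\le\theta\}$, if $e^{-cn_1}\le\theta$ and $e_j\le\theta$ for all $j<n$, then
\begin{equation}\label{eq:volterra}
e_n\le C\beta+C\sum_{j\le n}e^{-\kappa(n-j)}\zeta_j+\sum_{j<n}w_{nj}e_j,\qquad\sum_{j<n}w_{nj}\le C(\theta+e^{-\kappa n_1}),
\end{equation}
with deterministic weights $w_{nj}\ge0$. For $n\le n_1$ this holds because $e_n\le\cE\le\beta$.

Now fix $\theta$ small, and then $n_*$ large, so that for every $n_1\ge n_*$ we have $\sum_jw_{nj}\le1/2$, $e^{-cn_1}\le\theta$ and $\E\bar a\le\theta/2$. For $T\ge0$ and a small constant $\theta'\le\theta$, let
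\[
G=G_0\cap\{\bar a\le\theta\}\cap\Big\{\beta+\max_{j\le T}\zeta_j\le\theta'\Big\}.
\]
On $G$, induction in \eqref{eq:volterra} gives $e_n\le C(\beta+\max_{j\le T}\zeta_j)\le\theta$ for all $n\le T$. In particular \eqref{eq:volterra} holds on $G$ for all these $n$. Taking expectations on $G$ and then the maximum over $n$, we find
\[
\max_{n\le T}\E[e_n\mathbf 1_G]\le C(\E\beta+\sqrt h).
\]
Hoeffding's inequality for $\bar a$ and Markov's inequality for $\beta$ give
\[
\Prob(G^c)\le C(N^{-1/2}+\E\beta)+\Prob\Big(\max_{j\le T}\zeta_j>\theta'/2\Big).
\]
The last probability is at most $C(1+T)e^{-2c/h}$ for a suitable $c>0$. It is also at most $C\,\E\max_{j\le T}\zeta_j\le C\sqrt{h\log(2+T)}$. Since $\Delta$ is bounded, \eqref{eq:onestep} yields, with $\mathfrak s=N^{-1/2}+h^{1/2}$,
\[
\sup_{t\le e^{c/h}}\E\,\Delta(t)\le C(\E\beta+\mathfrak s),\qquad\E\sup_{t\le T}\Delta(t)\le C\Big(\E\beta+N^{-1/2}+\sqrt{h\log(2+T)}\Big).
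\]

Finally, $\E\cE\le C(4C_1)^{n_1}\mathfrak s$. In the transversal case take $n_1=n_*$. Then $\E\beta\le C\mathfrak s$, which proves (c). In the regular case we may assume $\mathfrak s<1$, and we take
\[
n_1=n_*+\Big\lfloor\frac{\log(1/\mathfrak s)}{2\log(4C_1)}\Big\rfloor .
\]
Then $\E\beta\le C\mathfrak s^{1/2}+Ce^{-cn_1}$ is bounded by a constant times a positive power of $\mathfrak s$, which proves (b). For the particle gradient flow, the same proof applies with $\zeta_n=0$, $\mathfrak s=N^{-1/2}$ and $T=\infty$. \qed

\subsection{Proofs of Corollaries \ref{cor:data} and \ref{cor:fourier}}\label{app:cor}

Take $W=-g^2$ and $t_0=0$. By \eqref{eq:Wlip}, condition \eqref{eq:H} holds for $\alpha\ge C/\epsilon_0$. The critical set of $W$ consists of two parts. On $\{g=0\}$ the Hessian is $-2\nabla g\nabla g^\top$. At the critical points of $g$ it is $-2g\nabla^2g$. In case (i), the first part is a compact hypersurface of index $1$, and the second consists of nondegenerate points. So $(W,\T^D)$ is regular. In case (ii), the field $-\nabla W=2|g|\nabla|g|$ has the same oriented orbits as $\nabla|g|$ on $S$. So $(W,S)$ is transversal. This proves Corollary \ref{cor:data}.

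For Corollary \ref{cor:fourier}, let $\nu$ be the difference of the two class-conditional distributions. Since $\sum_x\nu(x)=0$,
\[
g(\xi)=\frac1{\sqrt2}\sum_{x\ne0}\nu(x)\big(\cos(\langle\xi,x\rangle+b)-\cos b\big).
\]
We regard $(\nu(x))_{x\neq0}$ as a free Euclidean parameter. It is a surjective affine function of the pair of distributions, so null sets pull back to null sets. Let $\mathbf e_i$ be the coordinate vectors.

The numbers $\sin(\xi_i+b)$ and $\sin(2\xi_i+b)$ cannot both vanish, because $b\notin\pi\mathbb Z$. Varying $\nu(\mathbf e_i)$ and $\nu(2\mathbf e_i)$ shows that $(\xi,\nu)\mapsto\nabla g(\xi)$ is a submersion. By the parametric form of Sard's theorem, $g$ is Morse for almost every $\nu$.

Next, suppose that $\cos(\xi_i+b)=\cos(2\xi_i+b)=\cos b$. The identity
\[
\cos(2\xi_i+b)+\cos b=2\cos\xi_i\cos(\xi_i+b)
\]
and $\cos b\ne0$ force $\xi_i=0$ in $\T$. Hence $(\xi,\nu)\mapsto g(\xi)$ is a submersion on $\{\xi\ne0\}$, and $0$ is a regular value of $g$ on that set for almost every $\nu$. Finally, $\nabla g(0)=-2^{-1/2}\sin b\sum_x\nu(x)x$ is nonzero for almost every $\nu$. Corollary \ref{cor:data}(i) now applies. \qed

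\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Part (i) follows from the central limit theorem, applied to a nonconstant linear functional of $\psi(\xi^k_0)$. In the other two parts, $x=y$ is uniform on $\{-1,1\}$.

\medskip
\emph{Part (ii).} Let $\Xi=\R$. Put $\varphi(1;\xi)=u(\xi)=2+\tanh\xi$ and $\varphi(-1;\xi)=-v(\xi)$. Here $v\ge1$ is smooth, equals $1$ outside $[-1,1]$, and is chosen so that $g=(u+v)/2$ has a nondegenerate local maximum at $0$. Let $S\subset(-1,1)$ be a small component of a superlevel set of $g$ around $0$, and let $\mu_0$ be uniform on $S$. For large $\alpha$, the mean-field particles remain in $S$.

For large $\alpha$, the velocity in \eqref{eq:SGD} is one of $(u^2)'$, $(v^2)'$ and $(uv)'$, multiplied by a factor in $[1/2,1]$. All three are nonnegative outside $[-1,1]$. Thus, for small $h$, particles never go below $-2$ and never leave $[2,\infty)$. Since $(u^2)'\ge c$ on $[-2,2]$, any $m=\lceil C/h\rceil$ consecutive draws with $x=\tilde x=1$ move all particles into $[2,\infty)$. Each block of $m$ draws has this form with probability $4^{-m}$, independently of the other blocks. With probability at least $1/2$, such a block occurs before time $e^{C'/h}$. From then on $\Delta\ge1$.

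\medskip
\emph{Part (iii).} Let $M=8/\vartheta_0$. Choose a smooth positive Morse function $V$ on $\T^2$ that is given near the unit circle, in polar coordinates, by
\[
V=3+\cos\phi\,\Big(1+\frac M2(r-1)^2\Big).
\]
The only critical points on the circle are the saddles $(\pm1,0)$, and the two half-circles connect them. Let $\varphi(x;\xi)=x\sqrt{V(\xi)}$, so that $g=\sqrt V$. Let $\mu_0$ be uniform on the unit disc.

For $\alpha\ge2\max V$, the recursion \eqref{eq:SGD} reads $\xi_{m+1}=\xi_m+h_m\nabla V(\xi_m)$ with $h_m\in[h/2,h]$. The mean-field flow is a time change of the flow of $\nabla V$, so it preserves the disc. By Theorem \ref{thm:main}(a), for large $\alpha$ the mean-field particles converge exponentially fast, in mean, to local maxima of $V$ in the open disc.

Put $s=|\xi|^2-1$. Near the circle,
\begin{equation}\label{eq:s}
s_{m+1}=\big(1+h_mk(\xi_m)\big)s_m+h_m^2|\nabla V(\xi_m)|^2,\qquad k=\frac{2Mr\cos\phi}{1+r}.
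\end{equation}
So, for small $h$, a particle that has left the open disc never returns. Choose a small $\rho_2>0$. On the neighbourhood $\{|s|<\rho_2,\ |\xi_2|<\rho_2\}$ of $(-1,0)$ we then have $k\le-M/2$ and $1/2\le\partial_2V/\xi_2\le2$.

Start a particle in this neighbourhood with $s<0$ and $h^{\vartheta_0}<\xi_2<2h^{\vartheta_0}$. These initial points have mass at least $ch^{\vartheta_0}$. While the particle is in the neighbourhood and $s<0$, we have $s_{m+1}\ge(1-h_mM/2)s_m$, and $\xi_2$ is multiplied by a factor in $[1+h_m/2,1+2h_m]$. Unless the particle has already left the disc, $\xi_2$ therefore reaches $\rho_2$ within time $C\log(1/h)$. At that moment $\sum h_m\ge\frac{\vartheta_0}2\log(1/h)-C$, and so
\[
|s|\le Ch^{M\vartheta_0/4}=Ch^2 .
\]
There $|\nabla V|\ge c$, and \eqref{eq:s} makes $s$ positive after a bounded number of further steps.

Thus, for $t\ge C\log(1/h)$, a particle is outside the disc with probability at least $ch^{\vartheta_0}$. Its mean-field copy is at a fixed positive distance from the complement of the disc, except with probability $Ce^{-ct}$. Increasing the constant in front of $\log(1/h)$ gives the claim. \qed

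\section{Proofs of Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:trap}}

The image $f(S)$ is a compact subset of the open set $S\cap\{W<a\}$. At a critical point $p$ we have $Df(p)=e^{-\nabla^2W(p)}$, which has norm at most $e^{-\gamma}$ if $p$ has index $0$. Part (i) follows for small $\rho$ and $\epsilon\ll\rho$. We record two further facts.

\medskip
\emph{Transit times.} Let $\cC^\rho$ be the open $\rho$-neighbourhood of $\cC$. Call $j$ a \emph{transit time} of a chain if $u_j\notin\cC^\rho$. There is $n_0=n_0(\rho)$ such that, for all small $\epsilon$,
\begin{equation}\label{eq:transit}
\text{every chain has at most $n_0$ transit times.}
\end{equation}
This is the usual Lyapunov argument of Conley theory \cite{Con}. On $S\setminus\cC^\rho$ we have $W\circ f\le W-3b$ for some $b>0$. Choose finitely many noncritical levels $a_i$ so that every subinterval of $[\min_SW,\max_SW]$ of length $b$ contains one. The map $f$ sends the compact set $S\cap\{W\le a_i\}$ into $\{W<a_i\}$. Hence, for small $\epsilon$, a chain never crosses a level $a_i$ upwards. At each transit time $W$ drops by at least $2b$, so some level is crossed downwards. This proves \eqref{eq:transit}.

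\medskip
\emph{Cones.} For $p\in\cC$, let $\Pi_p$ be the orthogonal projection onto the negative eigenspace of $\nabla^2W(p)$, and let $\Gamma_p=\{v:|v-\Pi_pv|\le|\Pi_pv|\}$. The projection $\Pi_p$ is continuous in $p$. The matrix $Df(p)$ expands its range by at least $e^\gamma$ and does not expand its kernel. Hence there is $\rho_0>0$ such that, for $p,p'\in\cC$ and any matrix $B$,
\begin{equation}\label{eq:cone}
|p-p'|\le\rho_0,\ \ \|B-Df(p)\|\le\rho_0,\ \ v\in\Gamma_p\quad\Longrightarrow\quad Bv\in\Gamma_{p'},\ \ |\Pi_{p'}Bv|\ge e^{\gamma/2}|\Pi_pv| .
\end{equation}

\medskip
We turn to (ii). Let $\cC_+$ be the set of critical points of positive index. Let $A_\ell$ be the set of $u$ such that $F_j(u)$ is within $\rho$ of $\cC_+$ for $0\le j\le\ell$. We first show that
\begin{equation}\label{eq:linger}
\Leb(A_\ell)\le Ce^{-\gamma\ell/2}.
\end{equation}
Let $p_0\in\cC_+$, and let $u,u'\in A_\ell\cap B(p_0,2\rho)$ with $u'-u$ in the range of $\Pi_{p_0}$. For $1\le j\le\ell$, let $p_j$ be a critical point nearest to $F_j(u)$. Then $|p_{j+1}-p_j|\le C\rho$. Put $v_j=F_j(u')-F_j(u)$ and $C_*=4\|\nabla^2W\|_\infty/\gamma\ge4$. We claim that $v_j\in\Gamma_{p_j}$ and $|v_j|\le C_*\rho$ for $j\le\ell$.

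This holds for $j=0$. If it holds for some $j<\ell$, then $v_{j+1}=Bv_j$ with $\|B-Df(p_j)\|\le C\rho$. So \eqref{eq:cone} applies, $v_{j+1}\in\Gamma_{p_{j+1}}$, and $|v_{j+1}|\le C\rho$. On $\Gamma_p$ we have $|\nabla^2W(p)v|\ge\gamma|v|/\sqrt2$. For small $\rho$ it follows that
\[
\frac\gamma2|v_{j+1}|\le\big|\nabla W(F_{j+1}(u'))-\nabla W(F_{j+1}(u))\big|\le2\|\nabla^2W\|_\infty\,\rho .
\]
This proves the claim. The expansion in \eqref{eq:cone} now gives $|u'-u|\le C_*\rho e^{-\gamma\ell/2}$. The range of $\Pi_{p_0}$ has dimension at least one. Fubini's theorem and a finite cover by balls $B(p_0,2\rho)$ give \eqref{eq:linger}.

There is $\Lambda$ such that $\Leb(F_s^{-1}A)\le e^{\Lambda s}\Leb(A)$ for all $s$ and all Borel sets $A$. Choose an integer $Q\ge2$ with $\gamma(Q-1)/2\ge\Lambda+1$. For $n\ge Q^{n_0+1}$, put $s=\lfloor n/Q^{n_0+1}\rfloor$. Suppose that $u\in S$ and $F_n(u)\notin U$. Then the orbit of $u$ avoids $U$ up to time $n$. By \eqref{eq:transit}, one of the intervals $[Q^is,Q^{i+1}s)$, $0\le i\le n_0$, contains no transit time. During that interval the orbit stays within $\rho$ of $\cC_+$. Apply \eqref{eq:linger} to the shifted admissible sequence. The corresponding set of initial points has measure at most
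\[
Ce^{\Lambda Q^is}e^{-\gamma(Q-1)Q^is/2}\le Ce^{-s}.
\]
Summing over $i$ proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:MS}}
\leavevmode

\textbf{Step 1: A right inverse with exponential decay.}
For a chain $(u_j)_{0\le j\le n}$, define $\cL:(\R^D)^{n+1}\to(\R^D)^n$ by
\[
(\cL v)_j=v_{j+1}-Df(u_j)v_j .
\]
Its adjoint is $(\cL^*w)_j=w_{j-1}-Df(u_j)^\top w_j$, with $w_{-1}=w_n=0$. We claim that, for small $\epsilon$,
\begin{equation}\label{eq:adjoint}
\|w\|_\infty\le C_2\|\cL^*w\|_\infty
\end{equation}
uniformly over chains of all lengths.

Otherwise there are chains with $\epsilon\to0$ and vectors with $\|w\|_\infty=1$ and $\|\cL^*w\|_\infty\to0$. Shift the indices so that $|w_0|=1$, and pass to a pointwise limit. We obtain an orbit of $f$ in $S$, on an interval of integers, and a bounded nonzero solution of $w_{j-1}=Df(u_j)^\top w_j$. If the interval has an endpoint, then $w$ vanishes there, and hence everywhere because $Df$ is invertible. So the orbit is complete, and it converges to critical points at both ends.

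For every solution of $v_{j+1}=Df(u_j)v_j$, the pairing $\langle w_{j-1},v_j\rangle$ is independent of $j$. If $v_0$ is tangent to the stable manifold through $u_0$, then $v_j\to0$ as $j\to+\infty$. If it is tangent to the unstable manifold, then $v_j\to0$ as $j\to-\infty$. So $w_{-1}$ annihilates both tangent spaces. By transversality $w_{-1}=0$, a contradiction. This proves \eqref{eq:adjoint}.

Apply \eqref{eq:adjoint} to the sequence $(e^{-b|j-i|}w_j)_j$, where $C_2(e^b-1)=1/2$. The commutator term is absorbed in the left side, and we get
\[
|w_i|\le2C_2\max_je^{-b|i-j|}|(\cL^*w)_j| .
\]
Squaring and summing over $i$ shows that $c\preceq\cL\cL^*\preceq C$ for the Euclidean inner product. The matrix $\cL\cL^*$ is block tridiagonal. In the series
\[
(\cL\cL^*)^{-1}=C^{-1}\sum_{m\ge0}(I-\cL\cL^*/C)^m,
\]
the $m$-th power has bandwidth $m$ and norm at most $(1-c/C)^m$. Thus $\cR=\cL^*(\cL\cL^*)^{-1}$ is a right inverse of $\cL$, and its blocks satisfy $\|\cR_{ij}\|\le C_0e^{-2\kappa|i-j|}$ for some uniform $C_0,\kappa>0$.

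Consequently $\cL$, $\cR$ and $\cP=I-\cR\cL$ are uniformly bounded in $\|\cdot\|_\infty$ and in each of the norms
\[
\|v\|_{(i)}=\max_je^{-\kappa|i-j|}|v_j| .
\]
The operator $\cP$ is a projection onto $\ker\cL$, which has dimension $D$.

\medskip
\textbf{Step 2: Shadowing and coordinates.}
The sequence $(u_j+v_j)$ is an orbit of $(f_j)$ if $\cL v=\cN(v)$, and conversely when $v$ is small, where
\[
\cN(v)_j=f_j(u_j+v_j)-u_{j+1}-Df(u_j)v_j .
\]
On the ball $\|v\|_\infty\le\rho_1$ we have $|\cN(v)_j-\cN(v')_j|\le C(\rho_1+\epsilon)|v_j-v'_j|$. Fix $\rho_1$ so small that, for small $\epsilon$, the map $\cR\cN$ is $\frac12$-Lipschitz on this ball in all the norms above.

In the setting of (i), $|\cN(0)_j|\le e_j\le\epsilon$. So $\cR\cN$ maps the ball into itself for small $\epsilon$, and it has a fixed point $v$. This fixed point satisfies $\cL v=\cN(v)$ and $\|v\|_{(i)}\le C\|\cN(0)\|_{(i)}$. Taking $i=0$ and $i=n$ proves (i).

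If $v$ and $v'$ are in the ball and both describe orbits, then $v-v'=\cP(v-v')+\cR(\cN(v)-\cN(v'))$. Hence
\begin{equation}\label{eq:coord}
\|v-v'\|\le2\|\cP v-\cP v'\|\qquad\text{in $\|\cdot\|_\infty$ and in each }\|\cdot\|_{(i)} .
\end{equation}

\medskip
\textbf{Step 3: Itineraries.}
Fix $\rho\le\rho_1/2$ so small that Lemma \ref{lem:trap} applies, that $\|Df-Df(p)\|\le\rho_0$ on $B(p,\rho)$ for $p\in\cC$, and that no chain jumps in one step from one of these balls to another. A \emph{stay} at $p$ is a run of $\ell+1$ consecutive times spent in $B(p,\rho)$. Its index is the index of $p$. For $\ell$ large and $\epsilon$ small,
\begin{equation}\label{eq:mono}
\begin{gathered}
\text{the indices of successive stays of a chain do not increase,}\\
\text{and they decrease strictly if a transit time separates the stays.}
\end{gathered}
\end{equation}

Two stays with no transit time between them are at the same point. Suppose that the strict assertion fails along a sequence with $\ell\to\infty$ and $\epsilon\to0$. Use \eqref{eq:transit} and pass to a subsequence. The transit times between the two stays then form a fixed number of clusters of bounded length, separated by gaps whose lengths tend to infinity. Each gap is spent near a fixed critical point. Recentred at a cluster, the chains converge to a nonconstant orbit of $f$ that joins the critical points on its two sides. By transversality the index decreases strictly along every such orbit, a contradiction. This proves \eqref{eq:mono}.

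We also require $e^{\gamma\ell/2}\ge2C_0$. By \eqref{eq:transit}, every block of $\ell_1=(n_0+1)(\ell+2)$ consecutive times contains a stay.

Partition $S$ into finitely many cells of diameter at most $\rho_1$, among them the balls $B(p,\rho)$, $p\in\cC$. The \emph{code} of an orbit is the sequence of cells it visits. Orbits with the same code stay within $\rho_1$ of each other. A code is determined by the transit times and by the cells occupied at time $0$, at the transit times, and just after them. Therefore
\begin{equation}\label{eq:count}
\begin{gathered}
\text{there are at most $C(1+m)^{n_0}$ codes of a given length}\\
\text{whose transit times lie in a given set of $m$ integers.}
\end{gathered}
\end{equation}

\medskip
\textbf{Step 4: Covering the orbits with a given code.}
Let $A$ be a set of initial points with the same code on $[0,\tau]$, and let $(u_j)$ be one of their orbits. Let $s=0$, or let $s$ be the start of a stay of index at least $2$ contained in $[0,\tau]$. Put $\lambda=\min\{1,re^{\kappa s}\}$, and write $Q^r$ for the closed $r$-neighbourhood of a set $Q$. We claim that $A$ can be partitioned into at most $C\lambda^{-D}$ sets $Q$ with
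\begin{equation}\label{eq:pieces}
\diam F_\tau(Q)\le C\lambda,\qquad\Leb(Q^r)\le C\lambda^{D-2}r^2 .
\end{equation}

To a point $u\in A$ assign $v(u)=(F_j(u)-u_j)_{j\le\tau}$ and the coordinate $\cP v(u)$. The coordinates lie in a ball of radius $C$ in the $D$-dimensional normed space $(\ker\cL,\|\cdot\|_\infty)$. By the usual volume bound, which is independent of the norm, this ball splits into $C\lambda^{-D}$ sets of diameter at most $\lambda$. Let the sets $Q$ be their preimages in $A$. The first bound in \eqref{eq:pieces} follows from \eqref{eq:coord}. If $s=0$, then $\lambda=r$, and \eqref{eq:coord} gives the second bound as well.

Let $s\ge1$, and let the stay be at $p$. For $w$ in a fixed two-dimensional subspace of the range of $\Pi_p$, define $v$ by
\[
v_j=0\ \ (j<s),\qquad v_s=w,\qquad v_{j+1}=Df(u_j)v_j\ \ (j\ge s).
\]
The only nonzero entry of $\cL v$ is $w$, so $\|\cR\cL v\|_\infty\le C_0|w|$. By \eqref{eq:cone}, $\|v\|_\infty\ge e^{\gamma\ell/2}|w|\ge2C_0|w|$. Hence $\|\cP v\|_\infty\ge\frac12\|v\|_\infty$, while
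\[
\|\cP v\|_{(0)}\le C\|v\|_{(0)}\le Ce^{-\kappa s}\|v\|_\infty .
\]
The vectors $\cP v$ thus form a two-dimensional subspace $E\subset\ker\cL$ on which $\|\cdot\|_{(0)}\le Ce^{-\kappa s}\|\cdot\|_\infty$.

Split each $Q$ into $C(\lambda/r)^{D-2}$ parts whose coordinates have diameter at most $r$ in the quotient space $\ker\cL/E$. Within one part, a difference of coordinates can be written as $w'+w''$, with $w'\in E$, $\|w''\|_\infty\le2r$ and $\|w'\|_\infty\le3\lambda$. Its $\|\cdot\|_{(0)}$-norm is at most $2r+Ce^{-\kappa s}\lambda\le Cr$. By \eqref{eq:coord}, each part has diameter at most $Cr$ in $\Xi$. So $\Leb(Q^r)\le C(\lambda/r)^{D-2}r^D$, which proves \eqref{eq:pieces}.

\medskip
\textbf{Step 5: Summation.}
If a connected set is covered by finitely many sets, its diameter is at most the sum of their diameters. So for any finite partition $\mathcal Q$ of $S$, the integral in (ii) is at most
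\begin{equation}\label{eq:sum}
\sum_{Q\in\mathcal Q}\diam F_n(Q)\,\Leb(Q^r).
\end{equation}
For $u\in S$, let $\tau(u)$ be the smaller of $n$ and the first time its orbit is in $U$. Let $\sigma(u)$ be the start of the last stay of index at least $2$ contained in $[0,\tau(u)]$, and put $\sigma(u)=0$ if there is none. Let $m=\lceil\kappa^{-1}\log(1/r)\rceil$.

\emph{Points with $\sigma\le m$.} There is no transit time $t$ with $\sigma+\ell_1<t<\tau-\ell_1$. Otherwise there would be a stay on each side of $t$ within $(\sigma,\tau)$. By the definitions of $\sigma$ and $\tau$, both would have index exactly $1$, contradicting \eqref{eq:mono}. By \eqref{eq:count}, for given $\sigma$ and $\tau$ there are at most $C(1+\sigma)^{n_0}$ codes on $[0,\tau]$.

Partition the points with a given $\sigma$, $\tau$ and code as in Step 4, with $s=\sigma$. If $\tau<n$, then $F_\tau(Q)$ lies in a single trap. In all cases, therefore, $\diam F_n(Q)\le C\lambda e^{-\gamma(n-\tau)/2}$. Since $\sigma\le m$, we have $r^2/\lambda\le Cre^{-\kappa\sigma}$. The total contribution of these points to \eqref{eq:sum} is at most
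\[
C\sum_{\tau\le n}\sum_{\sigma\le m}(1+\sigma)^{n_0}e^{-\gamma(n-\tau)/2}\,re^{-\kappa\sigma}\le Cr .
\]

\emph{Points with $\sigma>m$.} Each such orbit has a stay of index at least $2$ that starts in $[m,m+\ell_1]$. If $\sigma\le m+\ell_1$, take the stay that starts at $\sigma$. Otherwise take any stay in the block of length $\ell_1$ that starts at $m$, and use \eqref{eq:mono}. Group these points by their code on $[0,m+\ell_1+\ell]$. There are at most $C(1+m)^{n_0}$ groups, and Step 4 applies to each with $\lambda=1$. Since diameters are at most $1$, their contribution to \eqref{eq:sum} is at most $C(1+m)^{n_0}r^2\le Cr$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

Write \eqref{eq:SGD} as $\xi^k_{m+1}=\xi^k_m+hb_m(\xi^k_m)$. The random field $b_m$ is bounded and Lipschitz, with deterministic constants. Its conditional mean given the past is $-\nabla W_{\widehat\mu_m}$.

Let $m_0=\lfloor n/h\rfloor$ and $m_1=\lfloor(n+1)/h\rfloor$. Define test particles by $\Theta_{m_0}(u)=u$ and $\Theta_{m+1}=\Theta_m+hb_m(\Theta_m)$. For $m\le m_1$ the maps $\Theta_m$ are adapted and $C$-Lipschitz, and $\xi^k_m=\Theta_m(\xi^k_{m_0})$. For each $u$,
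\[
M_m(u)=h\sum_{i=m_0}^{m-1}\big(b_i+\nabla W_{\widehat\mu_i}\big)(\Theta_i(u))
\]
is a martingale with at most $2/h$ increments, each bounded by $Ch$. The increments of $M(u)-M(u')$ are bounded by $Ch|u-u'|$.

Let $Z(u)=\max_{m\le m_1}|M_m(u)|$. By the maximal Azuma--Hoeffding inequality, $Z(u)$ has sub-Gaussian norm at most $C\sqrt h$, and $Z(u)-Z(u')$ has sub-Gaussian norm at most $C\sqrt h|u-u'|$. Dudley's inequality \cite[Theorem 8.1.6]{Ver} states the following. If a process has increments of sub-Gaussian norm at most $B|u-u'|$, then with probability at least $1-2e^{-s^2}$ its oscillation is at most $CB$ times the sum of the entropy integral and $s$ times the diameter of the index set. Both quantities are finite for the compact set $S'$. Hence $\zeta_n=\sup_{u\in S'}Z(u)+Ch$ has the stated tail. The term $Ch$ accounts for the rounding of times. \qed

\end{document}
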